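# Fast Rates for Centrality Maximization with Bounded Hyper-edges

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling algorithms for centrality maximization choose $k$ nodes after seeing random hyper-edges, such as shortest paths. Their published sample bounds for the ratio $1-1/e-\varepsilon$ grow as $\varepsilon^{-2}$. Suppose that hyper-edges have at most $b\ge2$ nodes and that the optimum is at least $\mu$. We give a polynomial-time algorithm with expected ratio $1-(1-1/b)^b-\varepsilon$ that uses $\tilde O(k\sqrt b/(\mu\varepsilon))$ samples. It follows that the expected ratio $1-1/e-\varepsilon$ is attainable in polynomial time from
$$\tilde O\left(\frac k\mu\min\left\{\frac1{\varepsilon^2},\frac{\sqrt b}{\varepsilon},b^{3/2}\right\}\right)$$
samples, even for $\varepsilon=0$.

These guarantees hold against the optimum of the linear relaxation. For that benchmark, we prove that all three regimes are optimal among all algorithms, up to factors polylogarithmic in $b/\mu$. This lower bound assumes $k\ge b$, large $b$, small $\varepsilon$ and $\mu\le1/2$.

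Against the integral optimum, exhaustive search reaches $1-1/e$ with a logarithmic dependence on $b$. We show that polynomial-time algorithms need a factor $b^{\Omega(1)}$ if $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and a factor $\Omega(b/\log^2 b)$ if the Unique Games Conjecture also holds.

## 1 Introduction

Many centrality measures score a set of nodes by the probability that it meets a random subgraph. The subgraph is a shortest path for the betweenness, a short simple path for the $\kappa$-path centrality, and a triangle for the triangle centrality. On large networks, a central set of $k$ nodes is found by drawing a sample of these *hyper-edges* and covering as many as possible. The size of the sample largely determines the cost.

Pellegrina [17] showed that this size can be bounded independently of the number of nodes. It depends instead on the maximum size $b$ of a hyper-edge, which for the betweenness is at most the vertex diameter. That analysis, like earlier ones, estimates *every* set of $k$ nodes to within $\varepsilon$ times the optimum, and so pays a factor $\varepsilon^{-2}$. We ask how many samples are needed when the goal is only to find a good set.

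**Our contributions.** Let $\mu$ be a lower bound on the optimum.

- We introduce CentFR (Centrality maximization with Fast Rates). From $2m$ samples it loses only $\tilde O(k\sqrt b/m)$ relative to the guarantee of linear programming on the full distribution (Sections 4.1 and 4.2).
- We determine, up to logarithmic factors, the sample complexity of the ratio $1-1/e-\varepsilon$ relative to the linear relaxation (Section 4.3). It changes form at $\varepsilon=b^{-1/2}$ and at $\varepsilon=b^{-1}$. The lower bound uses no computational assumption.
- Relative to the integral optimum, and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we show that computational efficiency raises the dependence on $b$ from logarithmic to polynomial (Section 4.4).

The table gives sample sizes for the ratio $1-1/e-\varepsilon$, in units of $k/\mu$ and without logarithms.

| | $\varepsilon\ge b^{-1/2}$ | $b^{-1}\le\varepsilon\le b^{-1/2}$ | $0\le\varepsilon\le b^{-1}$ |
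|---|---|---|---|
| Greedy [14, 17] | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| [17] combined with LP rounding [1] | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ | $b^2$ |
| This work (tight against the relaxation) | $\varepsilon^{-2}$ | $\sqrt b/\varepsilon$ | $b^{3/2}$ |

The upper bounds apply to every centrality with a sampler of bounded hyper-edges. The lower bounds concern general hyper-edge distributions and algorithms that see only the sample. We have not optimized constants, and we report no experiments.

## 2 Related Work

Yoshida [25] and Mahmoody et al. [14] introduced hyper-edge sampling for centrality maximization. The bound of [14] is $O(k\log n/(\mu\varepsilon^2))$ on $n$ nodes. Pellegrina [17] replaced $k\log n$ by $k\log k\log b\log(1/\mu)$, and gave a progressive algorithm based on Rademacher averages.

The same factor $\varepsilon^{-2}$ appears in subsampling for maximum coverage [15] and in influence maximization [5, 22]. Related coverage sketches are studied in [3]. Seddighin [20] and Zhang [26] recently removed the factor $k$ from the running time of influence maximization, which is a different question from ours.

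Ageev and Sviridenko [1] obtain the ratio $1-(1-1/b)^b$ on explicit instances. Running their algorithm on a sample of accuracy $\Theta(1/b)$ gives the second row of the table. This is the best bound we know how to derive from published work.

Rates of order $1/m$ are familiar for strongly convex objectives, where they scale linearly with the dimension [23]. The dimension here is about $kb$, which would give the entry $b/\varepsilon$. That is the geometric mean of $\varepsilon^{-2}$ and $b^2$, so it never improves the second row. Our improvement comes from a square-root dependence on the dimension.

The analysis uses Maurey's sparsification as in the margin bounds of [19], the midpoint comparison from M-estimation [24], and a negative offset in the spirit of [13]. The offset we find is linear in the error rather than quadratic.

Our hardness results start from Feige's reduction [7] and from the dictatorship-test method [11]. Blanc et al. [4] based trade-offs between samples and time on NP-hardness, for specially constructed concept classes.

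## 3 Preliminaries

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $a_+=\max\{a,0\}$.

### 3.1 Set Centralities

An instance consists of a finite set $V$, a budget $k\ge1$, and a distribution on hyper-edges $h\subseteq V$ with $|h|\le b$, where $b\ge2$. We write $P$ for expectation over $h$, and $P_m$ for the average over $m$ independent samples. The centrality of $S\subseteq V$ is
$$\mathcal C(S)=\Pr[S\cap h\ne\emptyset],$$
and $S^*$ maximizes it over $|S|\le k$. Let $p(u)=\mathcal C(\{u\})$, so that $\sum_u p(u)\le b$.

The following is the bound of [17], which rests on [8, 12].

**Fact 3.1.** *Let $\mathcal C(S^*)\le\theta\le1$ and $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, a sample of size*
$$m\ge C\,\frac{k\ln b\,\ln(2/\theta)+\ln(1/\delta)}{\theta\varepsilon^2}$$
*estimates the centralities of all sets of at most $k$ nodes to within $\varepsilon\theta$.*

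We have substituted $O(k\log b)$ for the VC-dimension. Indeed, $d\ge k$ shattered hyper-edges contain at most $db$ nodes, which forces $2^d\le(edb/k)^k$.

### 3.2 Fractional Solutions

For $U\subseteq V$, let $\Delta_U$ be the set of nonnegative vectors supported on $U$ with total weight at most $k$. Put $x(h)=\sum_{u\in h}x_u$. The linear relaxation is
$$L(x)=P\min\{1,x(h)\},\qquad L^*=\max_{x\in\Delta_V}L(x)\ge\mathcal C(S^*).$$
Any guarantee against $L^*$ is therefore also a guarantee against $\mathcal C(S^*)$.

The usual analysis of the greedy algorithm already works against $L^*$. For any current set $S$, the difference $L(x)-\mathcal C(S)$ is at most $k$ times the largest marginal gain. Hence greedy reaches $(1-1/e)L(x)$ for every $x\in\Delta_V$, on whichever distribution it is run.

Define
$$g(y)=1-(1-y/b)_+^{\,b},\qquad \alpha=g(1)=1-(1-1/b)^b .$$
Using $1/4\le(1-1/b)^b\le e^{-1-1/(2b)}$, we get
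$$1-\frac1e+\frac1{7b}\le\alpha\le\frac34. \tag{1}$$

**Fact 3.2** ([1, 21]). *From $x\in\Delta_V$ alone, one can draw in polynomial time a set $S$ with $|S|\le k$ and $\mathbb E\,\mathcal C(S)\ge P g(x(h))$.*

Indeed, the dependent rounding of [21] misses $h$ with probability at most $\prod_{u\in h}(1-\min\{x_u,1\})$. By the AM–GM inequality, this is at most $1-g(x(h))$.

We use the surrogates
$$s(y)=\begin{cases}y(1-y)&0\le y\le1,\\ \min\{y-1,1\}&y\ge1,\end{cases}\qquad \psi_\kappa(y)=\alpha\min\{1,y\}+\kappa s(y),$$
and we put $\Psi_\kappa(x)=P\psi_\kappa(x(h))$.

**Lemma 3.3.** *For $0\le\kappa\le1/6$, the function $\psi_\kappa$ is concave, nondecreasing and $1$-Lipschitz. It takes values in $[0,1]$ and is constant on $[2,\infty)$. Moreover, $g\ge\psi_{1/6}$.*

Thus rounding exceeds its nominal guarantee by $s(x(h))/6$. This surplus grows *linearly* as $x(h)$ moves away from $\{0,1\}$, and it will pay for most of the sampling error.

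## 4 CentFR: Centrality Maximization with Fast Rates

All proofs are in the Appendix. In Sections 4.1 and 4.2 we assume $m\ge3k$ and write $\Lambda=\ln(m/k)$.

### 4.1 Bounding the Relative Deviation

The surplus lets us tolerate a small constant relative error. The next result bounds the additive error that remains.

**Theorem 4.1.** *Let $|U|=N\ge k$ and $\gamma\in(0,1)$. Let $\Phi(y,h)\in[0,1]$ be $1$-Lipschitz in $y\ge0$, and constant in $y$ for $y\ge4$. Write $\Phi_x(h)=\Phi(x(h),h)$. There is a random variable $\Xi\ge0$ such that*
$$|P_m\Phi_x-P\Phi_x|\le\gamma P\Phi_x+\Xi\quad\text{for all }x\in\Delta_U,\qquad \mathbb E\,\Xi\le C_\gamma\frac{\sqrt{Nk}\,\Lambda^{3/2}}m,$$
*where $C_\gamma$ depends only on $\gamma$.*

### 4.2 CentFR Algorithm

> **Algorithm 1: CentFR**
>
> **Input:** $V$, $k$, $b$, and two independent samples of $m$ hyper-edges each.
>
> 1. Let $U$ be the $7200kb$ nodes that occur most often in the first sample. Pad $V$ with isolated nodes if it is too small.
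> 2. Let $\hat x$ maximize $P_m\psi_{1/8}(x(h))$ over $x\in\Delta_U$, using the second sample.
> 3. Round $\hat x$ by Fact 3.2 and return the resulting set $S$.

Step 2 is a convex quadratic program, because
$$\psi_{1/8}(y)=\max\{\alpha a+a(1-a)/8+a'/8:\ a,a'\in[0,1],\ a+a'\le y\}.$$
The algorithm therefore runs in polynomial time.

The first lemma shows that $O(kb)$ candidate nodes suffice, however small the optimum is.

**Lemma 4.2.** *There is $x'\in\Delta_U$, determined by the instance and the first sample, such that $\mathbb E(\alpha L^*-\Psi_{1/12}(x'))_+\le Ck\Lambda/m$.*

The second lemma trades part of the surplus for a fast rate.

**Lemma 4.3.** *Fix $U$ and $x'\in\Delta_U$. Over the second sample,*
$$\mathbb E\big(\Psi_{1/12}(x')-\Psi_{1/6}(\hat x)\big)_+\le Ck\sqrt b\,\Lambda^{3/2}/m .$$

Together they give our main result.

**Theorem 4.4.** *On every instance, the output of CentFR satisfies*
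$$\mathbb E\,\mathcal C(S)\ge\Big(1-\big(1-\tfrac1b\big)^b\Big)L^*-C\,\frac{k\sqrt b\,\ln^{3/2}(m/k)}{m}.$$

A lower bound on the optimum is needed only to choose $m$.

**Corollary 4.5.** *Let $L^*\ge\mu>0$ and $\varepsilon,\delta\in(0,1)$. There is*
$$m_0=O\Big(\frac{k\sqrt b}{\mu\varepsilon}\ln^{3/2}\frac b{\mu\varepsilon}\Big)$$
*such that $m_0$ samples give $\mathbb E\,\mathcal C(S)\ge(\alpha-\varepsilon)L^*$. With*
$$O\Big(m_0\ln\frac2\delta+\frac1{\mu\varepsilon^2}\ln\frac2{\varepsilon\delta}\Big)$$
*samples, one obtains $\mathcal C(S)\ge(\alpha-\varepsilon)L^*$ with probability at least $1-\delta$, in polynomial time.*

The last term does not depend on $k$ or $b$.

### 4.3 Sample Complexity Bounds

Let $m^*(k,b,\mu,\varepsilon)$ be the least sample size with which some algorithm achieves $\mathbb E\,\mathcal C(S)\ge(1-1/e-\varepsilon)L^*$ on all instances with $L^*\ge\mu$. The algorithm may have any running time. With the convention $1/0=\infty$, put
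$$\Gamma=\min\{\varepsilon^{-2},\ \sqrt b/\varepsilon,\ b^{3/2}\}.$$

**Theorem 4.6.** *For all $k\ge1$, $b\ge2$, $\mu\in(0,1]$ and $\varepsilon\in[0,1/2]$,*
$$m^*\le C\,\frac k\mu\,\Gamma\,\ln^2\frac b\mu ,$$
*and a polynomial-time algorithm attains this bound. There are absolute constants $b_0,\varepsilon_0>0$ such that, for $k\ge b\ge b_0$, $\mu\le1/2$ and $0\le\varepsilon\le\varepsilon_0$,*
$$m^*\ge c\,\frac k\mu\,\frac{\Gamma}{\ln b}.$$

### 4.4 Computational Lower Bounds

We now measure the ratio against $\mathcal C(S^*)$. Apply Fact 3.1 with $\theta=\mathcal C(S^*)\ge\mu$ and $\varepsilon=\delta=1/10$. It shows that exhaustive search on $O(k\ln b\ln(2/\mu)/\mu)$ samples has expected ratio at least $0.72>1-1/e$. Under standard assumptions, efficient algorithms cannot match this dependence on $b$.

**Theorem 4.7.** *There are absolute constants $c,b_0,\varepsilon_0>0$ with the following property. Fix $b\ge b_0$, $\varepsilon\in[0,\varepsilon_0]$ and $\mu\in(0,1/2]$. Consider randomized polynomial-time algorithms that achieve $\mathbb E\,\mathcal C(S)\ge(1-1/e-\varepsilon)\mathcal C(S^*)$ for every $k$ and every instance with $\mathcal C(S^*)\ge\mu$.*

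1. *If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no such algorithm uses at most $c(k/\mu)\min\{1/\varepsilon,b^c\}$ samples.*
2. *If the Unique Games Conjecture also holds, no such algorithm uses at most $c(k/\mu)\min\{1/\varepsilon,b/\ln^2b\}$ samples.*

## 5 Conclusions

Once $\varepsilon$ falls well below $b^{-1/2}$, finding a central set takes fewer samples than the uniform estimation bounds require. Relative to the linear relaxation, Theorem 4.6 determines the sample complexity up to logarithmic factors, in its stated range.

Relative to the integral optimum, our bounds do not meet. Under the assumptions of Theorem 4.7(2), the exponent of $b$ needed to reach $1-1/e$ in polynomial time lies between $1$ and $3/2$. Determining it is open. It is also open whether the rate of Theorem 4.4 can be attained in time nearly linear in the sample size.

## A Appendix

### A.1 Proofs of Sections 3.2 and 4.1

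**Proof of Lemma 3.3.** On $[0,1]$, the slope of $\psi_\kappa$ decreases from $\alpha+\kappa<1$ to $\alpha-\kappa>\kappa$. The slope equals $\kappa$ on $[1,2]$ and $0$ afterwards. The maximum value is $\alpha+\kappa<1$. This proves the first claims.

On $[0,1]$ we have $g''\le-(1-1/b)^{b-1}\le-1/e<-1/3=\psi_{1/6}''$. So $g-\psi_{1/6}$ is concave there. It vanishes at both endpoints, and hence is nonnegative.

Put $a=(1-1/b)^b\in[1/4,1/e]$. Then $g(2)-g(1)\ge a-a^2\ge3/16>1/6$. Concavity and monotonicity of $g$ now give $g\ge\psi_{1/6}$ on $[1,\infty)$. ∎

**Proof of Theorem 4.1.** Put $\eta=\gamma/20$. For $1\le j\le\lceil\log_2(m/k)\rceil$, let
$$t_j=2^{-j},\qquad M_j=\Big\lceil\frac{18\Lambda}{\eta^2t_j^2}\Big\rceil,\qquad \sigma_j(a)=\min\{a,2t_j\}-\min\{a,t_j\}.$$
Each $\sigma_j$ takes values in $[0,t_j]$. For $a\in[0,1]$ we have $0\le a-\sum_j\sigma_j(a)\le k/m$.

*Discretization.* Let $X_j$ be the set of vectors in $\Delta_U$ whose entries are multiples of $1/M_j$. Then
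$$|X_j|=\binom{N+kM_j}{N}=\sum_i\binom Ni\binom{kM_j}i\le\sum_i\frac{(NkM_j)^i}{(i!)^2}\le e^{2\sqrt{NkM_j}}. \tag{2}$$

Given $x\in\Delta_U$, make $kM_j$ independent draws. Each returns node $u$ with probability $x_u/k$, and nothing with the remaining probability. Let $x^j\in X_j$ be the vector of counts divided by $M_j$.

For fixed $h$, the variable $M_jx^j(h)$ is binomial with mean $M_jx(h)$. Therefore
$$\Pr\big[\,|\min\{x^j(h),4\}-\min\{x(h),4\}|>\eta t_j\big]\le2e^{-M_j\eta^2t_j^2/9}\le k/m .$$
For $x(h)\le4$ this is Bernstein's inequality. For $x(h)>4$ it follows by stochastic domination of the case $x(h)=4$.

Outside this event, $|\Phi_{x^j}(h)-\Phi_x(h)|\le\eta t_j$, and so
$$|\sigma_j(\Phi_{x^j}(h))-\sigma_j(\Phi_x(h))|\le\eta t_j\,\mathbf 1[t_j\le2\Phi_x(h)].$$
Define $A_x(h)=\sum_j\mathbb E_{x^j}\sigma_j(\Phi_{x^j}(h))$. Summing over $j$ gives, for every $x$ and $h$,
$$|A_x(h)-\Phi_x(h)|\le4\eta\,\Phi_x(h)+2k/m. \tag{3}$$

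*Concentration at one scale.* Let $\phi$ take values in $[0,t_j]$. Since $e^\eta-1\le\eta(1+\eta)$ and $1-e^{-\eta}\ge\eta(1-\eta)$, both
$$\exp\Big(\frac{\eta m}{t_j}\big(P_m\phi-(1+\eta)P\phi\big)\Big)\quad\text{and}\quad\exp\Big(\frac{\eta m}{t_j}\big((1-\eta)P\phi-P_m\phi\big)\Big)$$
have expectation at most $1$.

Let $\Xi_j$ be the maximum of $(|P_m\phi-P\phi|-\eta P\phi)_+$ over the functions $\phi=\sigma_j\circ\Phi_z$ with $z\in X_j$. Jensen's inequality and (2) give
$$\mathbb E\,\Xi_j\le\frac{t_j\ln(2|X_j|+1)}{\eta m}\le C_\gamma\frac{\sqrt{Nk\Lambda}}m .$$

*Combining the scales.* Average over $x^j$ and sum over $j$. This gives $|P_mA_x-PA_x|\le\eta PA_x+\sum_j\Xi_j$ for all $x$. Applying (3) under both $P$ and $P_m$, and using $\eta\le1/20$, we obtain
$$|P_m\Phi_x-P\Phi_x|\le20\eta P\Phi_x+2\sum_j\Xi_j+8k/m .$$
There are $O(\Lambda)$ scales, which proves the theorem. ∎

### A.2 Proofs of Section 4.2

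**Proof of Lemma 4.2.** We may assume $L^*\ge C_1k\Lambda/m$ for a large constant $C_1$, since otherwise $x'=0$ suffices.

Put $N_0=2400kb$, so that $|U|=3N_0$. Let $T$ consist of the $2N_0$ nodes with largest $p(u)$, and let $p^\circ=\min_{u\in T}p(u)$. Set
$$\tau=\max\{1.01\,p^\circ,\ L^*/(12k)\}.$$
Let $\hat p(u)$ be the frequency of $u$ in the first sample.

*Three events.* Consider the following conditions.

- (a) At most $N_0$ nodes outside $T$ have $\hat p\ge0.995\tau$.
- (b) At most $N_0$ nodes with $p<0.97\tau$ have $\hat p\ge0.98\tau$.
- (c) If $\tau=1.01p^\circ$, at least $N_0$ nodes of $T$ have $\hat p\ge0.98\tau$.

For a binomial variable,
$$\Pr[\mathrm{Bin}(m,p)\ge t]\le\frac{mp}t\Pr[\mathrm{Bin}(m-1,p)\ge t-1].$$
Since $\tau m\ge C_1\Lambda/12$ is large, the Chernoff bound shows that a node $u$ is counted in (a), or in (b), with probability at most $(2p(u)/\tau)e^{-c\tau m}$. In (c), each node of $T$ falls below the threshold with probability at most $e^{-c\tau m}$.

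Now use $\sum_up(u)\le b$ and Markov's inequality. Some condition fails with probability at most $Ce^{-c\tau m}/L^*\le Ck/(mL^*)$. In that case take $x'=0$, which contributes at most $Ck/m$ to the expected loss. From now on, assume (a)–(c).

*Restricting the optimum.* By (a), every node with $\hat p\ge0.995\tau$ lies in $U$. Let $x^*$ attain $L^*$, and let $x$ be its restriction to $U$. Define
$$j=\sum_{u\notin U:\,p(u)\le\tau}x^*_u,\qquad \xi=\sum_u x_u^*\,p(u)\,\mathbf 1[\hat p(u)<0.995\,p(u)].$$
Every node outside $U$ with $p(u)>\tau$ is counted in $\xi$. Hence
$$L(x)\ge L^*-j\tau-\xi,$$
and $x$ has total weight at most $k-j$. Unconditionally,
$$\mathbb E\,\xi\le\sum_ux_u^*\,p(u)\,e^{-cmp(u)}\le Ck/m .$$
It remains to find $x'\in\Delta_U$ with $\Psi_{1/12}(x')\ge\alpha L^*-\xi$.

*Case 1: $\tau=L^*/(12k)$.* Put $t=j/k\le1$ and $x'=(1+t)x\in\Delta_U$. Concavity and monotonicity give
$$\psi_{1/12}((1+t)y)\ge\min\{1,y\}\,\psi_{1/12}(1+t)=\min\{1,y\}\,(\alpha+t/12).$$
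Since $\alpha+t/12\le1$, it follows that
$$\Psi_{1/12}(x')\ge(\alpha+t/12)L^*-j\tau-\xi=\alpha L^*-\xi .$$

*Case 2: $\tau=1.01p^\circ>L^*/(12k)$.* We claim that $U$ contains a set $W$ of $N_0$ nodes with $p\ge0.97\tau$. If $U$ contains every node with $\hat p\ge0.98\tau$, the claim follows from (c). Otherwise every node of $U$ has $\hat p\ge0.98\tau$, and the claim follows from (b).

Put $w=(j/N_0)\mathbf 1_W$ and $x'=x+w\in\Delta_U$. Then
$$w(h)\le\frac j{2400k}\le\frac14,\qquad Pw(h)\ge0.97j\tau .$$
The event $x(h)>1/4$ has probability at most $4L^*\le48k\tau$. So it contributes at most $0.02j\tau$ to $Pw(h)$. On this event, $\psi_{1/12}(x'(h))\ge\alpha\min\{1,x(h)\}$.

Off this event, $x'(h)\le1/2$, and hence
$$\psi_{1/12}(x'(h))\ge\alpha x(h)+(\alpha+1/24)\,w(h).$$
Because $\alpha\le3/4$, we conclude that
$$\Psi_{1/12}(x')\ge\alpha L(x)+0.95(\alpha+1/24)j\tau\ge\alpha(L(x)+j\tau)\ge\alpha L^*-\xi. \qquad∎$$

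**Proof of Lemma 4.3.** Write $\psi=\psi_{1/8}$. For $y,y'\ge0$, define
$$Z=\psi(y)-\psi\Big(\frac{y+y'}2\Big),\qquad J=\psi\Big(\frac{y+y'}2\Big)-\frac{\psi(y)+\psi(y')}2\ge0 .$$
Then $\psi(y)-\psi(y')=2Z+2J$, and $|Z|\le|\psi(y)-\psi(y')|\le1$. We claim that
$$|Z|\le6\big(s(y)+s(y')\big)+128J. \tag{4}$$

Directly from the definitions, $|\psi(y)-\alpha\mathbf 1[y\ge1/2]|\le2s(y)$. There are three cases.

- If $y$ and $y'$ are both below $1/2$, or both at least $1/2$, then $|Z|\le2(s(y)+s(y'))$.
- If one of them lies in $[1/4,3/4]$, then $6(s(y)+s(y'))\ge18/16>|Z|$.
- Otherwise, the interval between them contains $[1/4,3/4]$. By concavity, $J$ does not decrease when the interval is enlarged. Thus $J\ge J(1/4,3/4)=1/128$.

This proves (4).

Now set $y'=x'(h)$ and $y=x(h)$, and write $Z_x(h)$ and $J_x(h)$ for the resulting functions. As a function of $y$, $Z$ is $1$-Lipschitz and is constant for $y\ge4$. Apply Theorem 4.1 to its positive and negative parts, with $\gamma=1/288$ and $N=7200kb$. We obtain $\Xi\ge0$ with $\mathbb E\,\Xi\le Ck\sqrt b\,\Lambda^{3/2}/m$ such that
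$$PZ_x\ge P_mZ_x-\gamma P|Z_x|-\Xi\qquad\text{for all }x\in\Delta_U .$$

The midpoint $(\hat x+x')/2$ is feasible in Step 2, so $P_mZ_{\hat x}\ge0$. Using (4), together with $12\gamma=1/24$ and $256\gamma\le2$, we get
$$\Psi_{1/8}(\hat x)-\Psi_{1/8}(x')=2PZ_{\hat x}+2PJ_{\hat x}\ge-\frac{Ps(\hat x(h))+Ps(x'(h))}{24}-2\Xi .$$
Since $1/8+1/24=1/6$ and $1/8-1/24=1/12$, this rearranges to $\Psi_{1/6}(\hat x)\ge\Psi_{1/12}(x')-2\Xi$. ∎

**Proof of Theorem 4.4.** Condition on the first sample, and apply Lemma 4.3 to the vector from Lemma 4.2. This gives
$$\mathbb E\big(\alpha L^*-\Psi_{1/6}(\hat x)\big)_+\le Ck\sqrt b\,\Lambda^{3/2}/m. \tag{5}$$
By Fact 3.2 and Lemma 3.3, $\mathbb E[\mathcal C(S)\mid\hat x]\ge\Psi_{1/6}(\hat x)$. ∎

**Proof of Corollary 4.5.** Choose $m_0=2m$ so that the right side of (5) is at most $\varepsilon\mu/8$. This proves the first claim.

For the second, repeat Steps 1 and 2 independently $\lceil\log_2(3/\delta)\rceil$ times. By (5) and Markov's inequality, except with probability $\delta/3$, some run has $\Psi_{1/6}(\hat x)\ge(\alpha-\varepsilon/4)L^*$.

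Since $\mathcal C(S)\le L^*$ always holds, one rounding of such a vector has $\mathcal C(S)\ge(\alpha-\varepsilon/2)L^*$ with probability at least $\varepsilon/4$. Round every vector $\lceil(4/\varepsilon)\ln(3/\delta)\rceil$ times. This produces such a set except with further probability $\delta/3$.

By Bernstein's inequality, $O(\mu^{-1}\varepsilon^{-2}\ln(2/(\varepsilon\delta)))$ fresh samples estimate all candidates to within $\varepsilon L^*/4$, except with probability $\delta/3$. Return the candidate with the best estimate. ∎

### A.3 Proof of Section 4.3

**Proof of Theorem 4.6, upper bound.** Suppose first that $\varepsilon\le b^{-1/2}$. Apply Corollary 4.5 with $\varepsilon+1/(7b)$ in place of $\varepsilon$, and use (1).

Otherwise, run greedy on the sample. Its empirical value is at least $(1-1/e)P_m\min\{1,x^*(h)\}$, which has expectation $(1-1/e)L^*$. Apply Fact 3.1 with $\theta=L^*$, accuracy $\varepsilon/2$ and failure probability $\varepsilon\mu/2$. The expected estimation error is then at most $\varepsilon L^*$. Since $\varepsilon>b^{-1/2}$, the sample size is $O(k\mu^{-1}\varepsilon^{-2}\ln^2(b/\mu))$. ∎

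**Proof of Theorem 4.6, lower bound.** Put
$$R=\min\{\lfloor b/2\rfloor,\lfloor\varepsilon^{-2}\rfloor\},\qquad \rho=\frac{40}{\sqrt R},\qquad \theta=\frac{\sqrt R}2\Big(\varepsilon+\frac2R\Big).$$
By the choice of $b_0$ and $\varepsilon_0$, we may assume that $R$ exceeds any given constant. In particular, $\rho\le1/2$ and $0<\theta\le1$.

*Construction.* There are $kR$ pairs of nodes. Independently in each pair, a uniformly random node is *good* and the other is *bad*. A hyper-edge is empty with probability $1-2\mu$. Otherwise it has one of two types.

- With probability $1-\theta$ it is *neutral*. It contains both nodes of each of $R$ independent uniform pairs.
- With probability $\theta$ it is *informative*, and is the union of $2R$ independent draws. A draw picks a uniform pair. It returns the good node with probability $1/2$, the bad node with probability $(1-\rho)/2$, and nothing otherwise.

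Every hyper-edge has size at most $2R\le b$.

*The fractional optimum.* Give weight $1/R$ to every good node. Counted with repetitions, a neutral hyper-edge has $R$ good nodes. An informative one has $A\sim\mathrm{Bin}(2R,1/2)$ good nodes, and $\mathbb E(1-A/R)_+\le R^{-1/2}$. In both types, repetitions remove expected weight at most $1/(2k)\le1/R$. Hence
$$L^*\ge2\mu\Big(1-\frac1R-\frac\theta{\sqrt R}\Big)\ge\mu. \tag{6}$$

*The value of a set.* We may assume that the output $S$ has exactly $k$ nodes. Let $\beta$ be the fraction of them that are bad. We use the inequality $(1-y/n)^n\ge e^{-y}-1/n$, valid for $y\in[0,1]$.

A neutral hyper-edge misses $S$ with probability at least $(1-1/R)^R\ge1/e-1/R$. An informative one misses it with probability
$$\Big(1-\frac{1-\rho\beta}{2R}\Big)^{2R}\ge\frac{1+\rho\beta}e-\frac1R .$$
Therefore
$$\mathcal C(S)\le2\mu\Big(1-\frac1e+\frac1R-\frac{\theta\rho\beta}e\Big). \tag{7}$$

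Average the algorithm's guarantee over the choice of good nodes. Comparing (6) with (7) gives
$$\frac{\theta\rho\,\mathbb E\beta}e\le\varepsilon+\frac2R+\frac\theta{\sqrt R}=\frac{3\theta}{\sqrt R}.$$
So any successful algorithm has $\mathbb E\beta\le3e/40<1/4$.

*Few samples force $\mathbb E\beta\ge1/4$.* Let $c_0$ be a small constant, and suppose that
$$m\le\frac{c_0kR}{20\mu\theta\ln R}.$$
Reveal to the algorithm the type of each hyper-edge and the outcome of each draw. By Markov's inequality, with probability at least $0.9$ the number $K$ of informative hyper-edges is at most $c_0kR/\ln R$. Condition on such a value of $K$.

Let $a_u$ count the informative draws that return $u$. The likelihood of the observations is proportional to $\prod_{u\text{ bad}}(1-\rho)^{a_u}$. In a pair $\{u,u'\}$, the posterior probability that $u$ is bad is thus
$$\frac{(1-\rho)^{a_u}}{(1-\rho)^{a_u}+(1-\rho)^{a_{u'}}}.$$
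Call the pair *exposed* if $|a_u-a_{u'}|>1/(2\rho)=\sqrt R/80$. Since $(1-\rho)^{1/(2\rho)}\ge1/2$, each node of an unexposed pair is bad with posterior probability at least $1/3$.

For a fixed pair, the good count minus the bad count is a sum of $2RK$ independent variables in $\{0,\pm1\}$. Its mean is $\rho K/k\le\sqrt R/160$, and its variance is at most $2K/k\le2c_0R/\ln R$. For small $c_0$ and large $R$, Bernstein's inequality bounds the probability of exposure by $R^{-2}$.

Exposed pairs therefore contain at most $2k/R$ nodes in expectation. It follows that
$$\mathbb E\beta\ge0.9\cdot\tfrac13\,(1-2/R)\ge\tfrac14 ,$$
a contradiction. Consequently,
$$m^*>\frac{c_0\,k\sqrt R}{10\,\mu\,(\varepsilon+2/R)\ln R}\ge c\,\frac k\mu\,\frac\Gamma{\ln b}. \qquad∎$$

### A.4 Proofs of Section 4.4

We define a promise problem $\mathrm{Gap}(f,\eta)$. Its input is a budget $k$ and an explicit hyper-edge distribution on at most $fk$ nodes, with $|h|\le f$ and $p(u)\le1/k$ for all $u$. The task is to distinguish two cases.

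- YES: $\mathcal C(S^*)\ge1-\eta$.
- NO: every set $T$ with $|T|\le k$ satisfies $1-\mathcal C(T)\ge(2-|T|/k)/e-\eta$.

**Lemma A.1.** *For every sufficiently small $\eta>0$, $\mathrm{Gap}(f,\eta)$ is NP-hard for some $f\le\eta^{-C}$. Under the Unique Games Conjecture, it is NP-hard for some $f\le C\eta^{-1}\ln(1/\eta)$.*

**Proof.** Both parts use the tangent bound $e^{-y}\ge(2-y)/e$.

*First part.* This is a quantitative form of Feige's reduction [7]. By [2, 18], for every $\zeta\in(0,1/2)$ it is NP-hard to distinguish biregular projection games of value $1$ from those of value at most $\zeta$, with alphabets of size at most $q=\zeta^{-C}$. Projections go from the left side to the right side.

The nodes are the pairs $(v,a)$ of a left vertex and a label. The budget $k$ is the number of left vertices. Fix an integer $r$, and draw a hyper-edge as follows.

1. Choose a uniform right vertex $w$.
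2. Choose $r$ independent uniform edges $(v_i,w)$, with projections $\pi_i$.
3. Choose a uniform map $\chi$ from the right alphabet to $[r]$.
4. Include $(v_i,a)$ whenever $\chi(\pi_i(a))=i$.

The size and marginal conditions hold with $f=rq$. A labeling that satisfies all edges gives a set that meets every hyper-edge.

Now suppose that the value is at most $\zeta$. Fix $T$ with $|T|\le k$, and let $T_v=\{a:(v,a)\in T\}$. For a fixed $w$ and a uniform edge $(v,w)$ with projection $\pi$, put
$$y_w=\mathbb E|T_v|,\qquad p_\ell=\Pr[\ell\in\pi(T_v)],\qquad M_w=\max_\ell p_\ell .$$
Then $\sum_\ell p_\ell\le y_w$ and $\mathbb E_wy_w=|T|/k$.

Given $w$ and $\chi$, the $r$ edges contribute a node of $T$ independently, with probabilities $q_i\le\sum_{\chi(\ell)=i}p_\ell$. We have
$$\prod_i(1-q_i)\ge e^{-y_w}-\tfrac12\sum_iq_i^2,\qquad \mathbb E_\chi\sum_iq_i^2\le y_wM_w+y_w^2/r .$$
For $y_w\le2$, the probability of missing $T$ given $w$ is thus at least $(2-y_w)/e-M_w-2/r$. For $y_w>2$, the same bound is trivial.

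Label each $w$ by a maximizer of $p_\ell$, and label each $v$ uniformly from $T_v$ when $T_v\neq\emptyset$. At most a $\sqrt\zeta$ fraction of the sets $T_v$ have more than $\zeta^{-1/2}$ labels. So this labeling has expected value at least $\sqrt\zeta\,(\mathbb EM_w-\sqrt\zeta)$, which gives $\mathbb EM_w\le2\sqrt\zeta$. Taking $\zeta=\eta^2/16$ and $r=\lceil4/\eta\rceil$ proves the NO condition.

*Second part.* The conjecture [10] states that, for every $\zeta>0$, there is an alphabet $[Q]$ on which it is NP-hard to distinguish biregular unique games of value at least $1-\zeta$ from those of value at most $\zeta$.

Let $f$ be large. The nodes are the pairs $(v,x)$, where $v$ is a left vertex and $x\in[f]^Q$. The budget $k$ is a $1/f$ fraction of the nodes. Draw a hyper-edge as follows.

1. Choose a uniform right vertex $w$ and $f$ independent uniform edges $(v_i,w)$, with bijections $\pi_i$.
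2. Independently for each $\ell\in[Q]$, let $(x^1_\ell,\dots,x^f_\ell)$ be a uniform permutation of $[f]$.
3. Resample each entry independently and uniformly with probability $1/f$, obtaining $\tilde x^1,\dots,\tilde x^f$.
4. Output $\{(v_i,\tilde x^i\circ\pi_i):i\in[f]\}$.

The size and marginal conditions hold. Given a labeling $\lambda$ of value at least $1-\zeta$, the set $\{(v,x):x_{\lambda(v)}=1\}$ has size $k$ and centrality at least $1-f\zeta-1/f$.

Now suppose that the value is at most $\zeta$, and fix $T$ with $|T|\le k$. Let $F_w(x)$ be the probability that the $i$-th node lies in $T$, given $w$ and $x^i=x$. Put $y_w=f\,\mathbb EF_w$, so that $\mathbb E_wy_w=|T|/k$. Given $w$, the probability of missing $T$ is $\mathbb E\prod_i(1-F_w(x^i))$.

The function $F_w$ is a noise-smoothed average over the neighbors of $w$. We use three published results.

- *Influence decoding* [11]. For fixed $f$ and $\tau>0$, if $\zeta$ is small enough, then for all but a $1/f$ fraction of the vertices $w$, every influence of $F_w$ is at most $\tau$. The required $\zeta$ does not depend on $Q$.
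- *The invariance principle* [9, 16]. Let $\tau$ be small enough in terms of $f$, and let $F_w$ have influences at most $\tau$. Then there is a $[0,1]$-valued function $\varphi$ on Gaussian space such that $\mathbb E\varphi$ is within $f^{-3}$ of $\mathbb EF_w$, and $\mathbb E\prod_i(1-\varphi(G_i))$ is within $f^{-3}$ of $\mathbb E\prod_i(1-F_w(x^i))$. Here the $G_i$ are jointly Gaussian standard vectors with the matching covariances $\mathbb E\,G_iG_j^{\top}=-I/(f-1)$ for $i\ne j$.
- *Gaussian Hölder inequalities* [6]. If the joint covariance of $t$ standard Gaussian vectors lies between $aI$ and $a'I$, with $a>0$, then $\|\varphi\|_a^t\le\mathbb E\prod_{i\le t}\varphi(G_i)\le\|\varphi\|_{a'}^t$.

Consider a vertex $w$ with small influences and $y_w\le2$, and put $y=f\,\mathbb E\varphi\le3$. If $y<1/f$, the union bound gives $\mathbb E\prod_i(1-\varphi(G_i))\ge1-1/f$.

Otherwise, let $t\le\ln f+2$. We can take $a=1-\frac{t-1}{f-1}$ and $a'=1+\frac1{f-1}$. Since $\varphi^{a'}\le\varphi\le\varphi^a$, the product moment lies between $(y/f)^{t/a}$ and $(y/f)^{t/a'}$. As $\ln(f/y)\le2\ln f$, we get
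$$\binom ft\,\mathbb E\prod_{i\le t}\varphi(G_i)=\frac{y^t}{t!}\Big(1+O\Big(\frac{t^2\ln f}f\Big)\Big).$$
Truncate inclusion–exclusion at an odd $t\in[\ln f,\ln f+2]$. In both cases we obtain
$$\mathbb E\prod_i(1-\varphi(G_i))\ge e^{-y}-O(\ln f/f).$$

So $T$ is missed, given $w$, with probability at least $(2-y_w)/e-O(\ln f/f)$. This bound is again trivial when $y_w>2$. Average over $w$, take $f=\Theta(\eta^{-1}\ln(1/\eta))$, and then take $\zeta$ small enough. ∎

**Proof of Theorem 4.7.** Take a small $\eta\ge\varepsilon$, and take $f$ from Lemma A.1. Put $B=\lceil\log_2f\rceil+3$ and $\rho=50\eta$, and assume $fB\le b$. We show that an algorithm with the stated guarantee and
$$m\le\frac k{16\mu\rho}$$
samples decides $\mathrm{Gap}(f,\eta)$ in randomized polynomial time.

This suffices. The condition $fB\le b$ allows $\eta=\max\{\varepsilon,b^{-c}\}$ in part 1, and $\eta=\max\{\varepsilon,C\ln^2b/b\}$ in part 2.

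*Construction.* Replace every node $u$ by $B$ copies, and declare one uniformly random copy *perfect*. A new hyper-edge is empty with probability $1-2\mu$. Otherwise, draw an original hyper-edge $h$. For each $u\in h$, include its perfect copy, and include each other copy independently with probability $1-\rho$.

New hyper-edges have at most $b$ nodes. Let $\mathcal C'$ be the new centrality divided by $2\mu$. Run the algorithm on $m$ samples, stopping it at its polynomial time bound, and pad its output $S$ to exactly $k$ nodes.

*YES case.* The perfect copies of an optimal set have centrality at least $2\mu(1-\eta)\ge\mu$. Hence
$$\mathbb E\,\mathcal C'(S)\ge(1-1/e-\varepsilon)(1-\eta)\ge1-1/e-2\eta .$$

*NO case.* Say that a copy of $u$ *survives* if it belongs to every sampled hyper-edge that contains some copy of $u$. Given the sample, the perfect copy is uniform among the survivors.

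The number of sampled hyper-edges involving $u$ has mean at most $2\mu m/k\le1/(8\rho)$. It exceeds $1/(2\rho)$ with probability at most $e^{-c/\rho}$. This is at most $1/(4f)$, because $\eta$ is small and $f\le\eta^{-C}$.

If the number does not exceed $1/(2\rho)$, each imperfect copy survives independently with probability at least $1/2$. So $u$ has a unique survivor with probability at most $1/(4f)+2^{1-B}\le1/(2f)$. The expected number of such nodes is at most $k/2$.

Any copy of any other node is perfect with posterior probability at most $1/2$. Therefore $S$ contains at least $k/4$ imperfect copies in expectation.

Delete each imperfect member of $S$ independently with probability $\rho$, and let $T$ be the set of originals of the remaining members. Then $\mathbb E\,\mathcal C'(S)=\mathbb E\,\mathcal C(T)$ and $\mathbb E|T|\le(1-\rho/4)k$. The NO condition gives
$$\mathbb E\,\mathcal C'(S)\le1-\frac1e-\frac\rho{4e}+\eta<1-\frac1e-3\eta .$$

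The reduction chooses the perfect copies itself, so it can simulate the whole experiment and evaluate $S$ on fresh hyper-edges. Repeating the experiment $O(\mu^{-2}\eta^{-2})$ times distinguishes the two cases with probability at least $2/3$. ∎
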